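# Optimal Exponents for High-Dimensional Zeroth-order Optimization under Symmetric Heavy-Tailed Noise with Few Calls per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider minimizing an expectation of convex Lipschitz functions over a Euclidean ball in $\mathbb R^d$. Each sampled function can be queried $n$ times through the Lipschitz two-point oracle of Kornilov et al. (2024), whose noise is symmetric with tail index $\kappa>0$. The noise law may depend on the sample. Median clipping reaches accuracy $\varepsilon$ with $\tilde O(d^2\varepsilon^{-2})$ samples and about $4/\kappa+3$ calls per sample.

We find the optimal exponent of $\varepsilon$ for every fixed $n$ and $\kappa$, provided $d$ exceeds a power of $1/\varepsilon$ that depends on $n$ and $\kappa$. The sample complexity is $\Theta(d^2\varepsilon^{-2})$ if $n\kappa>2$. If $n\kappa<2$, it is $\Theta(d^2\varepsilon^{-1-2/\kappa})$ for $n=1$, and
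$$\tilde\Theta\Big(d^2\,\varepsilon^{-\frac{4(2+n\kappa)}{2+3n\kappa}}\Big)\qquad\text{for } n\ge2 .$$
Thus, in high dimension, the number of calls used by the median can be halved, and a further reduction has a polynomial price. With one call the exponent diverges as $\kappa\to0$. With two calls it always stays below $4$, which we show is impossible in fixed dimension.

## 1 Introduction

Gradient clipping is the standard tool for stochastic optimization under noise with a finite moment of order $\kappa\in(1,2]$. For convex problems it gives complexity $\tilde O(\varepsilon^{-\kappa/(\kappa-1)})$, both with gradients (Sadiev et al., 2023) and with pairs of function values (Kornilov et al., 2023). Recent work sharpens the first-order rates (Zhang et al., 2026) and treats non-convex zeroth-order problems (Liu and Luo, 2026). These guarantees need a finite mean.

Symmetry removes this restriction. The median of sufficiently many symmetric observations is unbiased and has finite variance, even if a single observation has no mean (Zhong et al., 2021; Puchkin et al., 2024). Kornilov et al. (2024) brought this idea to zeroth-order optimization. They repeat each two-point query $2m+1$ times with $m=2/\kappa+1$ and obtain the rate $\tilde O(d^2\varepsilon^{-2})$ for every $\kappa>0$. They also remark that they know no lower bounds specific to symmetric noise.

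The repeated calls must see the same function. For a fixed objective this costs only a constant factor. It becomes a real constraint when the objective is an average over data and each datum supports only a few measurements. We ask how many calls per sample the rate $d^2\varepsilon^{-2}$ requires, and what can be achieved with fewer.

### 1.1 Contributions

**Theory I: lower bounds.** For $n\kappa<2$, no algorithm attains the rate of median clipping (Theorem 1). The bounds hold in every dimension and allow fully adaptive queries. The hard instances have linear objectives and satisfy the density assumption of Kornilov et al. (2024).

**Theory II: half the calls suffice.** For $n\kappa>2$ and $d\ge C/\varepsilon$, replacing the median by the *minmod* of the observations gives $O(d^2\varepsilon^{-2})$ (Theorem 2). The same method is optimal for $n=1$ and $\kappa<2$.

**Theory III: the optimal exponent below the threshold.** For $n\ge2$, $n\kappa<2$ and $d\ge C\varepsilon^{-C}$, we match the lower bound up to logarithms of $1/\varepsilon$ (Theorem 3). The method probes one sample in two different directions, and it improves polynomially on the bias–variance trade-off of Theorem 2.

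**Table 1.** Samples needed for accuracy $\varepsilon$ under Assumptions 1 and 2, for $d\ge C\varepsilon^{-C}$. Constants depend on $n$ and $\kappa$.

| Calls per sample | Optimal complexity | Exponent of $1/\varepsilon$ for $\kappa=1/2$ |
|---|---|---|
| $n=1$, $\kappa<2$ | $\Theta(d^2\varepsilon^{-1-2/\kappa})$ | $5$ |
| $2\le n<2/\kappa$ | $\tilde\Theta(d^2\varepsilon^{-4(2+n\kappa)/(2+3n\kappa)})$ | $12/5$ for $n=2$; $28/13$ for $n=3$ |
| $n=2/\kappa$ | $\tilde\Theta(d^2\varepsilon^{-2})$ | $2$ for $n=4$ |
| $n>2/\kappa$ | $\Theta(d^2\varepsilon^{-2})$ | $2$ for $n\ge5$ (median clipping uses $n=11$) |

## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean, and $Q$ is the unit ball of $\mathbb R^d$. We write
$$\rho=n\kappa,\qquad \alpha=\frac{4(2+\rho)}{2+3\rho}.$$
For $0<\rho<2$ we have $2<\alpha<4$. The positive constants $c,C,\varepsilon_0$ depend only on $n$ and $\kappa$, and $c,C$ may change from line to line. We always assume $\varepsilon\le\varepsilon_0$. The letter $\ell$ denotes a factor bounded by $C\ln^C(1/\varepsilon)$, and tildes hide such factors.

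### 2.2 Assumptions

We minimize $f(x)=\mathbb E_\zeta f_\zeta(x)$ over $Q$.

**Assumption 1 (Objective).** Every $f_\zeta:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz.

**Assumption 2 (Symmetric Lipschitz oracle).** A call at $x\ne y$ returns $f_\zeta(x)-f_\zeta(y)+\phi$. Given $\zeta$ and the past, the noise $\phi$ has an even density that depends only on $(\zeta,x,y)$ and satisfies
$$p(u\mid\zeta,x,y)\le\frac{\gamma^\kappa B(x,y)^\kappa}{B(x,y)^{1+\kappa}+|u|^{1+\kappa}},\qquad \gamma B(x,y)\le\|x-y\|,$$
for some $\gamma>0$ and some positive scale function $B$.

This is the Lipschitz case of Assumption 3 of Kornilov et al. (2024), imposed on each $f_\zeta$. We take the answer to be the difference of the two values, which is the only quantity that assumption constrains. The radius, the Lipschitz constant and the noise level are set to one. Other fixed values change only the constants.

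The upper bounds use Assumption 2 only through symmetry and the tail bound
$$\mathbb P(|\phi|>t\|x-y\|)\le\tfrac2\kappa\, t^{-\kappa}.\tag{1}$$

### 2.3 Randomized smoothing and projected SGD

Let $\hat f_\tau(x)=\mathbb Ef(x+\tau u)$, with $u$ uniform on $Q$. This function is convex, differs from $f$ by at most $\tau$, and has a $(\sqrt d/\tau)$-Lipschitz gradient (Gasnikov et al., 2022, Theorem 2.1).

We also use the standard guarantee for projected SGD (Zinkevich, 2003). Run $T$ steps on a ball of radius $R$, starting from its centre. Suppose the step directions satisfy $\mathbb E\|\hat g^i\|^2\le M^2$, and take stepsize $R/(M\sqrt T)$. Then every fixed $x^*$ in the ball satisfies
$$\frac1T\sum_{i=1}^T\mathbb E\langle\hat g^i,x^i-x^*\rangle\le\frac{RM}{\sqrt T}.\tag{2}$$
The directions need not be unbiased.

### 2.4 Clipping and minmod

Let $\operatorname{clip}_\lambda$ be the projection of $\mathbb R$ onto $[-\lambda,\lambda]$. If $y_1,\dots,y_n$ all have the same sign, $\operatorname{minmod}(y_1,\dots,y_n)$ is the one closest to zero. Otherwise it is $0$. This function is known as a slope limiter for conservation laws (Roe, 1986).

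## 3 Zeroth-order optimization with few calls per sample

### 3.1 Sample complexity and lower bounds

In each *round*, a fresh hidden $\zeta$ is drawn and the algorithm makes $n$ calls, possibly adaptively. Let $N(d,\varepsilon)$ be the least number of rounds with which some randomized algorithm, on every instance satisfying Assumptions 1 and 2, returns $\hat x\in Q$ such that
$$\mathbb P\big(f(\hat x)-\min_Qf\le\varepsilon\big)\ge\tfrac23 .$$
For $n\ge2m+1$, the median estimate of Kornilov et al. (2024) can be computed within one round.

**Theorem 1 (Lower bounds).** *For every $d\ge1$ we have $N(d,\varepsilon)\ge c\,d^2\varepsilon^{-2}$. If $\rho<2$, then moreover:*

1. $N(d,\varepsilon)\ge c\,d^2\varepsilon^{-\alpha}$;
2. $N(d,\varepsilon)\ge c\,\varepsilon^{-1-2/\rho}$;
3. $N(d,\varepsilon)\ge c\,d^2\varepsilon^{-1-2/\kappa}$ *when $n=1$.*

The proof is in Appendix A.1. In part 1 the sampled gradient is $\pm sv$ for a hidden unit vector $v$. Its sign is slightly biased, but the bias shows only when all $n$ answers are outliers. An algorithm must learn $v$ either from these rare rounds or from the second-order effect of the random sign. The exponent $\alpha$ balances the two options.

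### 3.2 Minmod estimation

We first reduce the oracle to a simpler one.

In each round, a **linear oracle** draws an independent hidden state from a fixed law. The state determines a vector $g$ with $\|g\|\le2$, and we write $\mu=\mathbb Eg$. The algorithm names up to $n$ vectors before the round. For each named vector $a$ it receives a *reading*
$$\langle g,a\rangle+\|a\|\xi .$$
Given the state, the variables $\xi$ are independent, and their laws depend only on the state and on $a$. Each law is symmetric, has density at most $1$, and satisfies $\mathbb P(|\xi|>t)\le Ct^{-\kappa}$.

**Lemma 1 (Reduction).** *For every $x$ and all $\tau,\beta>0$, there is a linear oracle with $\|g\|\le1$ and $\mu=\nabla\hat f_\tau(x)$, each round of which can be simulated by one original round up to total variation $\beta$.*

Let $Y_1,\dots,Y_n$ be readings along $a$ in one round, divided by $\|a\|$. Define
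$$\mathtt{Clip}_\lambda(a)=\|a\|\operatorname{clip}_\lambda(Y_1),\qquad \mathtt{Mod}_\lambda(a)=2^{n-1}\|a\|\operatorname{clip}_\lambda\big(\operatorname{minmod}(Y_1,\dots,Y_n)\big).$$
Both are zero for $a=0$. The first uses only one reading.

**Lemma 2 (Properties of the estimates).** *Let $\lambda\ge4$ and $v(\lambda)=\int_1^\lambda t^{1-\rho}dt$. Conditionally on the state,*
$$\mathbb E\,\mathtt{Clip}_\lambda(a)=\omega\langle g,a\rangle\quad\text{for some }\omega\in[1-C\lambda^{-\kappa},1],\tag{3}$$
$$\big|\mathbb E\,\mathtt{Mod}_\lambda(a)-\langle g,a\rangle\big|\le C\lambda^{-\rho}|\langle g,a\rangle|+C\frac{|\langle g,a\rangle|^3}{\|a\|^2},\tag{4}$$
*and $\mathbb E\,\mathtt{Mod}_\lambda(a)^2\le Cv(\lambda)\|a\|^2$. For $n=1$ the cubic term in (4) is absent.*

The minmod is large only if all $n$ readings are large, whereas the median is large as soon as about half of them are large with the same sign. The price is a cubic bias, which is small along a random direction in high dimension.

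**Theorem 2 (Convergence of minmod SGD).** *If $n=1$ or $d\ge C/\varepsilon$, then*
$$N(d,\varepsilon)\le Cd^2\cdot\begin{cases}\varepsilon^{-2},&\rho>2,\\ \varepsilon^{-2}\ln(1/\varepsilon),&\rho=2,\\ \varepsilon^{-1-2/\rho},&\rho<2.\end{cases}$$

Lemmas 1 and 2 and Theorem 2 are proved in Appendix A.2.

### 3.3 A matching method for $2\le n<2/\kappa$

**Theorem 3 (Optimal exponent).** *If $n\ge2$, $\rho<2$ and $d\ge C\varepsilon^{-C}$, then $N(d,\varepsilon)=\tilde O(d^2\varepsilon^{-\alpha})$.*

The main task is to estimate the mean $\mu$ of a linear oracle. We use two tools and a chain of subspaces.

#### 3.3.1 Random shifts

The noise law may depend on the query, so the bias of a gradient estimate can point in any direction. Shifting the query randomly along a vector $w$ controls the component of the bias along $w$.

**Lemma 3 (Random shift).** *Let $m:\mathbb R^D\to\mathbb R$ be measurable, with at most linear growth. Let $t$ be uniform on $[0,K]$, let $y\sim\mathcal N(tw,I)$ given $t$, and let $z\sim\mathcal N(0,I)$ be independent of both. With $Z\sim\mathcal N(0,2I)$,*
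$$\mathbb E\big[m(y+z)\langle z,w\rangle\big]=\frac1K\,\mathbb E\big[m(Z+Kw)-m(Z)\big].$$
*If $|m(a)-\langle g,a\rangle|\le\eta|\langle g,a\rangle|+R(a)$ for all $a$, this quantity differs from $\langle g,w\rangle$ by at most*
$$\eta|\langle g,w\rangle|+\frac{3\eta\|g\|+\mathbb ER(Z)+\mathbb ER(Z+Kw)}K .$$

The direction that matters in (2) runs from the unknown target to the iterate. Nevertheless, a shift in this direction can be sampled at a cost only linear in $d$. Call $G:\mathbb R^D\to\mathbb R^d$ a *sketch* if it equals $\sqrt{d/D}$ times a linear isometry.

**Lemma 4 (Sampling the shift).** *Let $G$ be a sketch with $\|G^\top\mu\|\le2$ and $\mathbb E\|G^\top g\|^2\le5$. Let $K\ge1$, $|t|\le K$ and $0<\beta<1$. With at most $d\,(CK/\beta)^C$ rounds, one can draw a vector whose law is within total variation $\beta$ of $\mathcal N(tG^\top\mu,I)$.*

Both lemmas are proved in Appendix A.3.

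#### 3.3.2 Passing an estimate through growing subspaces

Put $V(w)=\mathbb E\langle g,w\rangle^2$. After a random shift, a relative bias $\eta$ costs only about $\eta\sqrt{V(x-\mu)}$ at the iterate $x$. We therefore add a penalty that keeps $V(x-\mu)$ small.

The penalty needs a known vector that has almost the same inner products with $g$ as $\mu$ has. Such a vector is cheap to find in a small random subspace, but there it is long, which makes its readings noisy. We shorten it by refitting it in subspaces of doubling dimension. Refitting uses the product of two readings of the same $g$, and this is where $n\ge2$ is needed.

---

**Algorithm 1 (Distill).** *Input:* a linear oracle with $\|\mu\|\le r$, and parameters $L,K,T,b,\lambda_0,\lambda_1,\lambda,\nu$. In every round, $z$ is a fresh standard Gaussian vector of the current dimension.

1. For $0\le j\le L$, put $D_j=\lceil2^{j-L}d\rceil$, and let $Q_j\subset\mathbb R^{D_j}$ be the ball of radius $2r$ around $0$. Draw uniformly random sketches $G_j:\mathbb R^{D_j}\to\mathbb R^d$ for $j<L$, and put $G_L=I$. Write $\mu_j=G_j^\top\mu$.
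2. Average $\mathtt{Clip}_{\lambda_0}(G_0z)\,z$ over $d^2$ rounds. Let $x_0$ be the projection of this average onto $Q_0$.
3. For $j=1,\dots,L$, run $T$ steps of projected SGD on $Q_j$, and let $x_j$ be the average iterate. At an iterate $x$, form the step direction as follows.
   - Draw $t$ uniformly from $[0,K]$. Use Lemma 4 to draw $y$ with law close to $\mathcal N(t(x-\mu_j),I)$.
   - Keeping $y$ fixed, let $\bar\Pi$ be the average over $b$ rounds of
   $$\Pi=\mathtt{Clip}_{\lambda_1}(G_jx-G_{j-1}x_{j-1})\cdot\mathtt{Clip}_{\lambda_1}\big(G_j(y+z)\big)\,z,$$
   where both readings come from the same round.
   - If $j<L$, use the direction $\bar\Pi$.
   - If $j=L$, let $\bar\Lambda$ be the average of $\Lambda=\mathtt{Mod}_\lambda(y+z)\,z$ over $b$ further rounds. Use the direction $x-\bar\Lambda+\nu\bar\Pi$.

*Output:* $x_L$.

---

**Proposition 1 (Convergence of Distill).** *Let $n\ge2$, $\rho<2$, $d\ge C\varepsilon^{-C}$, $\varepsilon\le r\le1$ and $\|\mu\|\le r$. With suitable parameters, Algorithm 1 uses at most $\ell d^2r^{-\alpha}$ rounds, and $\|x_L-\mu\|\le r/6$ with probability at least $4/5$.*

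The proof is in Appendix A.4. Theorem 3 is deduced from it in Appendix A.5.

## 4 Discussion

### 4.1 Limitations

**Sampled objectives.** The lower bounds beyond $d^2\varepsilon^{-2}$ use random functions $f_\zeta$ and noise laws that depend on $\zeta$. They do not apply to a fixed function that can be queried without limit. We treat only the Lipschitz oracle.

**Large dimension.** We have not optimized the power of $1/\varepsilon$ in the condition on $d$. Some power is necessary. By part 2 of Theorem 1, the conclusion of Theorem 3 forces $d^2\ge\varepsilon^{-(1+2/\rho-\alpha)}/\ell$, and this exponent diverges as $\rho\to0$. We do not determine the complexity for smaller $d$.

**Constants and logarithms.** The algorithms know $\kappa$, and their constants deteriorate as $\kappa\to0$. Algorithm 1 is designed to show that the lower bound is tight, and we make no claim about its practical performance. Logarithmic gaps remain in the two middle rows of Table 1.

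### 4.2 Comparison with previous works

The closest results are Lemma 2 of Kornilov et al. (2024) and Proposition 4.1 of Puchkin et al. (2024). They take medians of $2m+1$ observations with $m>2/\kappa$ and $m>3/\kappa$, respectively. The exponent $1+2/\kappa$ appears in the upper bound of He (2025) for clipped first-order methods under nearly symmetric noise. The baseline lower bound $d^2\varepsilon^{-2}$ is known for Gaussian noise (Shamir, 2013; Duchi et al., 2015), and we include it for completeness.

The proofs borrow several techniques. The lower bounds combine Assouad's method with moment-matching priors (Lepski et al., 1999). Learning a direction from a quadratic signal is the subject of bandit phase retrieval (Lattimore and Hao, 2021), and our chain of subspaces plays the role of the noisy power iterations of Huang et al. (2021). We also use Johnson–Lindenstrauss sketches, the confidence boosting of Nemirovski and Yudin (see Hsu and Sabato, 2016), and randomized multilevel estimation (Blanchet and Glynn, 2015; Asi et al., 2021).

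## Appendix A. Proofs

### A.1 Proof of Theorem 1

Divide each answer by $\|x-y\|$, and write $e=(x-y)/\|x-y\|$. We will build normalized noise densities bounded by $C_0/(1+|u|^{1+\kappa})$, where $C_0\ge1$ depends only on $\kappa$. Multiplying the functions and the noise by $c_0=C_0^{-1/\kappa}$ then gives Assumption 2, with $B=c_0\|x-y\|$ and $\gamma=1/c_0$. This changes $\varepsilon$ by a constant factor, so we omit it below.

Let $\mathcal V=\{\pm d^{-1/2}\}^d$, and let $v^j$ be $v$ with coordinate $j$ negated.

**Lemma 5 (Assouad's method).** *Consider instances indexed by $v\in\mathcal V$, with $f(x)=A\langle v,x\rangle$. Suppose that, for every deterministic adaptive choice of the calls of one round, the laws $P_v$ of the answers satisfy*
$$\sum_{j=1}^d\mathrm{KL}(P_v\|P_{v^j})\le\mathcal I/d\qquad\text{for all }v.$$
*Then $N(d,A/10)\ge d^2/(128\,\mathcal I)$.*

**Proof.** Take a successful algorithm with $N$ rounds, and let $\mathbf P_v$ be the law of its transcript, including its random seed. The chain rule gives $\sum_j\mathrm{KL}(\mathbf P_v\|\mathbf P_{v^j})\le N\mathcal I/d$.

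Draw $v$ uniformly, and let $\bar v$ be its posterior mean. Convexity of total variation, Pinsker's inequality and Jensen's inequality give
$$\mathbb E\|\bar v\|^2\le\frac1d\sum_j\mathbb E|\sqrt d\,\bar v_j|\le\frac1d\sum_j\mathbb E_v\mathrm{TV}(\mathbf P_v,\mathbf P_{v^j})\le\sqrt{\frac{N\mathcal I}{2d^2}}.$$
Success implies $\mathbb E\langle\bar v,\hat x\rangle=\mathbb E\langle v,\hat x\rangle\le-\frac23\cdot\frac9{10}+\frac13<-\frac14$. Hence $\mathbb E\|\bar v\|^2>1/16$, and the claim follows. ∎

For every unit vector $e$,
$$\sum_j\langle v-v^j,e\rangle^2=4/d.\tag{5}$$
For the fixed function $s\langle v,x\rangle$ with $\mathcal N(0,\lambda^2)$ noise, the chain rule and (5) therefore give
$$\sum_j\mathrm{KL}(P_v\|P_{v^j})=\frac{2ns^2}{\lambda^2d}.\tag{6}$$
Taking $\lambda=1$ and $s=10\varepsilon$ proves $N\ge cd^2\varepsilon^{-2}$.

**The instances for parts 1 and 2.** Fix $\lambda\ge1$ and $0<s\le1$. Put $q_k=k\lambda^{-\kappa}/n$ for $0\le k\le n$, and let $L_k$ be the Lagrange basis polynomials for these nodes. Then $|L_k(1)|\le(n\lambda^\kappa)^n$. Define
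$$\beta=\frac{(n\lambda^\kappa)^{-n}}{n+1}=c\lambda^{-\rho}.$$
Let $q$ be uniform on the nodes. Let $S\in\{\pm1\}$ satisfy $\mathbb E[S\mid q=q_k]=(n+1)\beta L_k(1)$, which lies in $[-1,1]$. By Lagrange interpolation,
$$\mathbb E[S\,h(q)]=\beta h(1)\quad\text{for every polynomial $h$ of degree at most $n$.}\tag{7}$$

Take $\zeta=(S,q)$, $f_\zeta(x)=Ss\langle v,x\rangle$, and the noise law $(1-q)\mathcal N(0,1)+q\mathcal N(0,\lambda^2)$. Then $f(x)=\beta s\langle v,x\rangle$. The density bound holds because $q\le\lambda^{-\kappa}$, and $\lambda^{-\kappa}$ times the $\mathcal N(0,\lambda^2)$ density is at most $C(\lambda+|u|)^{-1-\kappa}$.

Let $J\subseteq[n]$ be the set of calls in a round that use the component $\mathcal N(0,\lambda^2)$. Apply (7) to $h(q)=q^{|J_0|}(1-q)^{n-|J_0|}$. It shows that $\mathbb E[S\mathbf 1_{J=J_0}]$ equals $\beta$ for $J_0=[n]$ and vanishes for every other $J_0$. So a round is a mixture of two types, with weights independent of $v$:

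- **Biased type**, of weight $\beta$: here $S=1$ and $J=[n]$.
- **Balanced types**, of total weight $1-\beta$: here $J$ is fixed and $S$ is a uniform sign.

By joint convexity of KL, we may treat the types separately.

**Part 1.** The biased type is covered by (6).

In a balanced type, divide answer $i$ by the standard deviation $\sigma_i\in\{1,\lambda\}$ of its noise, and call the resulting vector $y\in\mathbb R^n$. Put $t_i=s\langle v,e_i\rangle/\sigma_i$, where $e_i$ is a function of $y_1,\dots,y_{i-1}$. With $\varphi$ the standard Gaussian density on $\mathbb R^n$, the density of $y$ is $F(y,t(y))$, where
$$F(y,t)=\varphi(y)\,e^{-\|t\|^2/2}\cosh\langle y,t\rangle .$$
For all $\|t\|\le s\sqrt n$,
$$F(y,t)\ge e^{-n/2}\varphi(y),\qquad\|\nabla_tF(y,t)\|\le s\sqrt n\,(1+\|y\|^2)e^{\sqrt n\|y\|}\varphi(y).$$
Let $t^j(y)$ correspond to $v^j$. By (5), $\sum_j\|t(y)-t^j(y)\|^2\le4ns^2/d$ for every $y$. The inequality $\mathrm{KL}\le\chi^2$ and the mean value theorem give
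$$\sum_j\mathrm{KL}\le\int\sum_j\frac{\big(F(y,t(y))-F(y,t^j(y))\big)^2}{F(y,t^j(y))}\,dy\le\frac{Cs^4}d .$$

Thus Lemma 5 applies with $\mathcal I=C(s^4+\beta s^2\lambda^{-2})$. Choose $s=\lambda^{-1-\rho/2}$. Then $\mathcal I\le C\lambda^{-4-2\rho}$ and $A=\beta s=c\lambda^{-1-3\rho/2}$. Choosing $\lambda$ so that $A=10\varepsilon$ gives $N\ge cd^2\varepsilon^{-\alpha}$.

**Part 2.** Take $s=1$, and compare one vector $v$ with $-v$. Their balanced types coincide, so the divergence per round is at most $2n\beta\lambda^{-2}$. For $\beta=10\varepsilon$, no point is $\varepsilon$-optimal for both instances. The two transcripts must therefore be at total variation distance at least $1/3$. Pinsker's inequality gives $N\ge c\lambda^2/\beta\ge c\varepsilon^{-1-2/\rho}$.

**Part 3.** With one call, the noise can also hide the second-order effect of the sign. Let $p_0$ be the density proportional to
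$$\sum_{k=-1}^1\Big(\frac{\sin(u-k)}{u-k}\Big)^4 .$$
It is even, lies between two positive multiples of $(1+|u|)^{-4}$, and has Fourier transform supported in $[-4,4]$.

Fix a smooth even function $\chi$ that equals $1$ on $[-4,4]$ and vanishes outside $[-5,5]$. For $|t|\le1/5$, define $k_t$ by
$$\hat k_t(\omega)=\chi(\omega)\Big(\frac1{\cos t\omega}-1\Big).$$
This function has $C^4$ norm $O(t^2)$. Hence $|k_t(u)|\le Ct^2(1+|u|)^{-4}$, and so $|p_0*k_t|\le Ct^2p_0$.

Fix a small absolute constant $s>0$. For $|t|\le s$, the function $p_t=p_0+p_0*k_t$ is an even probability density bounded by $2p_0$. Taking Fourier transforms shows that
$$\tfrac12\big(p_t(u-t)+p_t(u+t)\big)=p_0(u).$$

Now let $\beta=\lambda^{-\kappa}$, let $\zeta=S\in\{\pm1\}$ have mean $\beta$, and put $f_\zeta(x)=Ss\langle v,x\rangle$. For a call in direction $e$, write $t=s\langle v,e\rangle$. The noise law is $p_t$ if $S=-1$, and
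$$\tfrac{1-\beta}{1+\beta}\,p_t+\tfrac{2\beta}{1+\beta}\,\mathcal N(0,\lambda^2)\qquad\text{if }S=1 .$$
Both laws satisfy the density bound, since $\kappa<2$.

The answer then has law $(1-\beta)p_0+\beta\mathcal N(t,\lambda^2)$. By convexity and (6), Lemma 5 applies with $\mathcal I=2\beta s^2\lambda^{-2}$ and $A=\beta s$. Setting $A=10\varepsilon$ gives $N\ge cd^2\varepsilon^{-1-2/\kappa}$. ∎

### A.2 Proofs of Lemmas 1 and 2 and Theorem 2

**Proof of Lemma 1.** In each round, draw $u$ uniformly from $Q$ and put $x'=x+\tau u$. The state is $(\zeta,u)$, and $g=\nabla f_\zeta(x')$. This gradient exists almost surely, and $\mathbb Eg=\nabla\hat f_\tau(x)$.

To read along $a$, put $e=a/\|a\|$ and call the oracle at $(x'+he,x')$. Divide the answer by $h$, add an independent variable uniform on $[-1,1]$, and multiply by $\|a\|$. The result is $\langle g,a\rangle+\|a\|(\xi+R)$. By (1), the noise $\xi$ has all the required properties. The remainder is
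$$R=\frac{f_\zeta(x'+he)-f_\zeta(x')}h-\langle g,e\rangle .$$
Convexity gives $R\ge0$, and smoothness of $\hat f_\tau$ gives $\mathbb ER\le h\sqrt d/(2\tau)$. Because of the uniform summand, deleting the remainders changes the law of a round by at most $nh\sqrt d/\tau$ in total variation. Take $h$ small. ∎

Our algorithms have bounded budgets. We take $\beta$ so small that the total simulation error is at most $0.01$, and from now on we work with linear oracles.

**Proof of Lemma 2.** Write $Y_i=\theta+\xi_i$, where $\theta=\langle g,a\rangle/\|a\|\in[-2,2]$, and let $H(t)=\mathbb P(\xi_1>t)$. By symmetry, for $t\ge0$ the minmod exceeds $t$ with probability $H(t-\theta)^n$ and is below $-t$ with probability $H(t+\theta)^n$. Therefore
$$\frac{\mathbb E\,\mathtt{Mod}_\lambda(a)}{\|a\|}=2^{n-1}\int_0^\lambda\big[H(t-\theta)^n-H(t+\theta)^n\big]dt=2^{n-1}\int_{-\theta}^{\theta}\big[H(t)^n-H(\lambda+t)^n\big]dt .$$
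We have $H(t)+H(-t)=1$ and $|H(t)-\frac12|\le|t|$. Hence
$$2^{n-1}\big(H(t)^n+H(-t)^n\big)=1+O(t^2),$$
and the left side is exactly $1$ for $n=1$. Also $0\le H(\lambda+t)^n\le C\lambda^{-\rho}$ for $|t|\le2$. This proves (4), and the case $n=1$ proves (3).

Finally, $\mathbb P(|\operatorname{minmod}|>t)\le Ct^{-\rho}$. Integrating against $2t\,dt$ up to $\lambda$ gives the second-moment bound. ∎

We will use Bessel's inequality repeatedly: for $z\sim\mathcal N(0,I)$ and a scalar function $\psi$,
$$\|\mathbb E[\psi(z)z]\|^2\le\mathbb E\psi(z)^2.\tag{8}$$

**Proof of Theorem 2.** Take $\tau=\varepsilon$ and $\lambda=4\varepsilon^{-1/\rho}$. Run projected SGD on $Q$ with directions $\mathtt{Mod}_\lambda(z)z$, where $z\sim\mathcal N(0,I)$.

We have $\mathbb E[\langle g,z\rangle^6/\|z\|^4]\le C/d^2$. By (4) and (8), the bias has norm at most $C(\varepsilon+1/d)$, and the term $1/d$ is absent for $n=1$. The second moment is at most $Cv(\lambda)d^2$.

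By (2), the average iterate has expected error at most $C\varepsilon$ after $\lceil d^2v(\lambda)/\varepsilon^2\rceil$ rounds. Apply Markov's inequality and rescale $\varepsilon$. ∎

### A.3 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Write $y=tw+z'$. Differentiating the Gaussian density of $z$ gives
$$\frac d{dt}\,\mathbb E\,m(tw+z'+z)=\mathbb E\big[m(tw+z'+z)\langle z,w\rangle\big].$$
Average over $t\in[0,K]$ to get the identity. For the error bound, compare $m$ with $\langle g,\cdot\rangle$ at $Z$ and at $Z+Kw$, and use $\mathbb E|\langle g,Z\rangle|\le\sqrt2\|g\|$. ∎

**Proof of Lemma 4.** Let $J=\lceil CK^4/\beta\rceil$ and $h=t/\sqrt J$, so that $|h|\le1$. We use rejection sampling.

Propose $z\sim\mathcal N(0,I_D)$, and put $X=\langle G^\top\mu,z\rangle$. Estimate $X$ by the average $\hat X$ of $\mathtt{Clip}_{\lambda'}(Gz)$ over $k$ rounds. By (3) and $\mathbb E\|Gz\|^2=d$,
$$\mathbb E|\hat X-X|\le C(\lambda')^{-\kappa}+\lambda'\sqrt{d/k}.$$
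This is at most $J^{-2}$ for suitable $\lambda'\le(CJ)^C$ and $k\le d(CJ)^C$.

Accept $z$ with probability $\min(1,e^{h\hat X-1})$, and let $A(z)$ be the resulting acceptance probability given $z$. The map $u\mapsto\min(1,e^{u-1})$ is $1$-Lipschitz, and $X$ is a centred Gaussian of variance at most $4$. Hence
$$\mathbb E|A(z)-e^{hX-1}|\le J^{-2}+\mathbb E\big[(hX)^4e^{hX}\big]\le CK^4/J^2 .$$
The standard Gaussian density multiplied by $e^{hX-1}$ has mass at least $1/e$, and it is proportional to the density of $\mathcal N(hG^\top\mu,I)$. So a proposal is accepted with probability at least $1/3$, and an accepted proposal is within total variation $CK^4/J^2$ of that Gaussian.

Make $6J$ independent proposals. By Chebyshev's inequality, fewer than $J$ are accepted with probability at most $C/J$, and in that case we return $0$. Otherwise we return the sum of the first $J$ accepted proposals, divided by $\sqrt J$. The output is within total variation $CK^4/J\le\beta$ of $\mathcal N(tG^\top\mu,I)$. ∎

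### A.4 Proof of Proposition 1

**Parameters.** Put $\delta=\varepsilon^5$, $K=1/\delta$ and $T=\lceil\delta^{-4}\rceil$. Choose the remaining parameters in this order.

- Take $\lambda_0=C\delta^{-1/\kappa}$, so that $\omega\ge1-\delta$ in (3).
- Take $L=\lceil\log_2(\lambda_0^2/\delta)\rceil$, so that $4\le L\le C\ln(1/\varepsilon)$.
- Take $\lambda_1=CL^{1/\kappa}$, so that $\omega\ge1-1/L$ in (3).
- Take $\lambda=4r^{-2/(2+3\rho)}$. Let $\eta=C\lambda^{-\rho}$ be the coefficient of the linear term in (4), and put $\nu=10^3\eta^2/r^2$.

None of these depends on $d$. The batch size $b$ is chosen at the end. Since $D_0\ge2^{-L}d$, the hypothesis on $d$ lets us assume that $D_0$ exceeds any fixed power of $1/\varepsilon$.

**Sketches.** For a unit vector $w$ and $j<L$, the variable $(D_j/d)\|G_j^\top w\|^2$ has the law $\mathrm{Beta}(D_j/2,(d-D_j)/2)$. So $\|G_j^\top w\|^2$ has mean $1$ and variance at most $2/D_j$. By polarization,
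$$\mathbb E_{G_j}V(G_j\mu_j-\mu)=\mathbb E\big(\langle G_j^\top g,G_j^\top\mu\rangle-\langle g,\mu\rangle\big)^2\le C/D_j .$$
By the inequalities of Markov and Chebyshev, with probability at least $1-CL/(D_0\delta^2)\ge0.99$,
$$\|\mu_j\|\le2r,\qquad\mathbb E_g\|G_j^\top g\|^2\le5,\qquad V(G_j\mu_j-\mu)\le\delta^2\qquad\text{for all }j.\tag{9}$$
Fix sketches that satisfy (9).

We run Lemma 4 with $\beta=1/(100LT)$. Its $LT$ uses cost at most $Cd\varepsilon^{-C}\le d^2$ rounds in total. At the price of $0.01$ in probability, we may then assume that every $y$ has exactly its intended law.

Put $E_j=\mathbb E\,V\big(G_j(x_j-\mu_j)\big)$. By (9),
$$V\big(G_j(x-\mu_j)\big)\le5\|x-\mu_j\|^2\le80\qquad\text{for all }x\in Q_j.\tag{10}$$

**The first estimate.** By (3), (8) and (9), the mean of $\mathtt{Clip}_{\lambda_0}(G_0z)z$ is within $3\delta$ of $\mu_0$. Its second moment is at most $\lambda_0^2(d/D_0)\,\mathbb E\|z\|^4\le3\lambda_0^2dD_0$. After averaging and projection,
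$$\mathbb E\|x_0-\mu_0\|^2\le9\delta^2+3\lambda_0^2D_0/d\le C\delta .$$
Thus $E_0\le C\delta$.

**The mean of $\Pi$.** Consider a step of stage $j\ge1$, and condition on the past. Put
$$w=x-\mu_j,\qquad X=\langle g,G_jw\rangle,\qquad W=\langle g,\,G_j\mu_j-G_{j-1}x_{j-1}\rangle .$$
Since $\sqrt V$ is a seminorm, (9) and (10) give
$$\mathbb E_gW^2\le V\big(G_{j-1}(x_{j-1}-\mu_{j-1})\big)+C\delta,\qquad\mathbb E_g(X+W)^2\le C.\tag{11}$$

The state of a round is independent of $(t,y,z)$. Given the state and $(t,y,z)$, the two readings in $\Pi$ are independent. By (3), the first factor has mean $\omega(X+W)$, where $\omega\in[1-1/L,1]$ does not depend on $(t,y,z)$. The second factor has mean $m(y+z)$, where the function $m$ depends on the state and satisfies
$$|m(a)-\langle G_j^\top g,a\rangle|\le\tfrac1L|\langle G_j^\top g,a\rangle| .$$
Apply Lemma 3 for each state. It gives
$$\mathbb E_{t,y,z}\big[m(y+z)\langle z,w\rangle\big]=\omega'X+\epsilon',\qquad|\omega'-1|\le\tfrac1L,\qquad|\epsilon'|\le3\delta\|G_j^\top g\| .$$
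Now use $X(X+W)\ge\frac12(X^2-W^2)$ and $1-\frac2L\le\omega\omega'\le1+\frac1L$. The term containing $\epsilon'$ is controlled by Cauchy–Schwarz, (9) and (11). We obtain
$$\mathbb E\langle\Pi,w\rangle\ge\tfrac12\big(1-\tfrac2L\big)\mathbb E_gX^2-\tfrac12\big(1+\tfrac1L\big)\mathbb E_gW^2-C\delta.\tag{12}$$

**The second moment of $\bar\Pi$.** Given $y$, the $b$ summands are independent and identically distributed. By (8), Cauchy–Schwarz, (9) and (11),
$$\mathbb E\big\|\mathbb E[\Pi\mid y]\big\|^2\le C\,\mathbb E\langle G_j^\top g,y+z\rangle^2\le CK^2 .$$
Since $D_j\le2D_{j-1}$, we have $\|G_jx-G_{j-1}x_{j-1}\|\le5r\sqrt{d/D_j}$. Since $D_j\ge K^2$, we also have $\mathbb E\big[\|y+z\|^2\|z\|^2\big]\le CD_j^2$. Hence
$$\mathbb E\|\Pi\|^2\le C\lambda_1^4r^2(d/D_j)^2D_j^2\le\ell r^2d^2,$$
and therefore
$$\mathbb E\|\bar\Pi\|^2\le CK^2+\ell r^2d^2/b.\tag{13}$$

**Stages $1\le j<L$.** Write $\sigma=d/\sqrt{bT}$, and note that $K/\sqrt T\le\delta$. Apply (2) with comparator $\mu_j$, and insert (11)–(13). By convexity of $V$,
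$$\big(1-\tfrac2L\big)E_j\le\big(1+\tfrac1L\big)E_{j-1}+C\delta+\ell r^2\sigma .$$
The $L$-th power of $(1+1/L)/(1-2/L)$ is bounded by an absolute constant. It follows that
$$E_{L-1}\le\ell(\delta+r^2\sigma).\tag{14}$$

**The last stage.** Here $w=x-\mu$ and $X=\langle g,w\rangle$. Apply Lemma 3 to the conditional mean of $\mathtt{Mod}_\lambda$, with $R(a)=C|\langle g,a\rangle|^3/\|a\|^2$.

For $a=Z$ or $a=Z+Kw$, the norm $\|a\|$ is at least the norm of the component of $Z$ orthogonal to $w$. So $\mathbb E\|a\|^{-4}\le C/d^2$, and Cauchy–Schwarz gives $\mathbb ER(a)\le CK^3/d\le1$. Consequently,
$$\mathbb E\langle x-\Lambda,w\rangle\ge\|w\|^2-\eta\,\mathbb E_g|X|-C\delta .$$
Add $\nu$ times (12), and use $L\ge4$ and $\eta|X|\le\frac\nu4X^2+\eta^2/\nu$. This gives
$$\mathbb E\langle x-\bar\Lambda+\nu\bar\Pi,w\rangle\ge\|w\|^2-\frac{\eta^2}\nu-\nu\,\mathbb E_gW^2-C(1+\nu)\delta.\tag{15}$$

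By (4), the conditional mean of $\mathtt{Mod}_\lambda(a)$ is at most $C|\langle g,a\rangle|$ in absolute value. The argument for (13), together with Lemma 2, therefore gives
$$\mathbb E\|\bar\Lambda\|^2\le CK^2+C\lambda^{2-\rho}d^2/b .$$
Apply (2) with comparator $\mu$, and use (11) and (13)–(15). We get
$$\mathbb E\|x_L-\mu\|^2\le\frac{\eta^2}\nu+\ell(1+\nu)\delta+\ell\big(r\lambda^{1-\rho/2}+\nu r^2\big)\sigma .$$

We bound the three terms.

- The first equals $10^{-3}r^2$.
- The second is at most $\ell\varepsilon^3\le10^{-3}r^2$, because $\nu\le C\varepsilon^{-2}$ and $\varepsilon\le\varepsilon_0$.
- In the third, both $r\lambda^{1-\rho/2}$ and $\nu r^2$ are at most $C\lambda^{-2\rho}$, by the choice of $\lambda$. So this term is at most $10^{-3}r^2$ for some $b$ with $bT\le\ell d^2\lambda^{-4\rho}r^{-4}\le\ell d^2r^{-\alpha}$. The last inequality uses $4-\frac{8\rho}{2+3\rho}=\alpha$.

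Markov's inequality gives $\mathbb P(\|x_L-\mu\|>r/6)\le0.108$. Adding the two earlier errors of $0.01$ leaves a failure probability below $1/5$. The number of rounds is at most $2d^2+(L+1)bT\le\ell d^2r^{-\alpha}$. ∎

### A.5 Proof of Theorem 3

Take $\tau=\varepsilon$ and $k_*=\lfloor\log_2(1/\varepsilon)\rfloor$. Fix $x$, and consider the linear oracle of Lemma 1, with mean $\mu=\nabla\hat f_\tau(x)$.

**Successive refinement.** We construct estimates $\hat\mu_k$ in the unit ball, starting from $\hat\mu_0=0$. Suppose that $\|\hat\mu_k-\mu\|\le r:=2^{-k}$, with $k<k_*$. Subtracting $\langle\hat\mu_k,a\rangle$ from each reading gives a linear oracle for $g-\hat\mu_k$, whose mean has norm at most $r$.

Run Algorithm 1 on this oracle $C\ln(1/\varepsilon)$ times independently. By Hoeffding's inequality, with probability at least $1-\varepsilon^3$, more than half of the outputs lie within $r/6$ of $\mu-\hat\mu_k$.

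Select an output that lies within $r/3$ of more than half of the outputs, or select $0$ if there is none. On the event above, such an output exists and lies within $r/2$ of $\mu-\hat\mu_k$. Add it to $\hat\mu_k$, and project onto the unit ball to get $\hat\mu_{k+1}$.

For $k\le k_*$, computing $\hat\mu_0,\dots,\hat\mu_k$ takes at most $\ell d^22^{\alpha k}$ rounds, and
$$\mathbb E\|\hat\mu_k-\mu\|^2\le4^{-k}+4k\varepsilon^3\le2\cdot4^{-k}.$$

**Multilevel estimate.** Draw a level $k\in\{1,\dots,k_*\}$ with probability $p_k=3\cdot4^{-k}$, and return $\hat g=(\hat\mu_k-\hat\mu_{k-1})/p_k$. With the remaining probability, return $0$. Then
$$\|\mathbb E\hat g-\mu\|=\|\mathbb E\hat\mu_{k_*}-\mu\|\le C\varepsilon,\qquad\mathbb E\|\hat g\|^2\le Ck_* .$$
The expected number of rounds is at most
$$\ell d^2\sum_{k\le k_*}2^{(\alpha-2)k}\le\ell d^2\varepsilon^{2-\alpha}.$$

**Optimization.** Run $\lceil k_*/\varepsilon^2\rceil$ steps of projected SGD on $Q$, with a fresh estimate $\hat g$ at each iterate. By (2), the average iterate has expected error at most $C\varepsilon$. The expected total number of rounds is at most $\ell d^2\varepsilon^{-\alpha}$.

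Stop the algorithm if it exceeds ten times this budget. By Markov's inequality, and including the simulation error of Lemma 1, it returns a $10C\varepsilon$-optimal point with probability at least $1-0.1-0.1-0.01>2/3$. Rescaling $\varepsilon$ completes the proof. ∎
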